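# Noise estimation for sparse-group SLOPE: minimax rates and a threshold for FDR-control

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-group SLOPE (SGS) scales its penalty sequences by the noise level, which usually has to be estimated. This manuscript determines how accurately that can be done under a square orthogonal design with Gaussian noise and a large number $m$ of groups of equal size $d$. When at most half of the groups are active, the minimax rate is found for every combination of variable and group sparsity. It equals the better of the two single-level rates, and one estimator attains it without knowing either sparsity. Scaled SGS, run with the classical SLOPE and group SLOPE sequences, can miss this rate by a factor of order $\min(d,\log m)$.

For $d\ge\log m$, we also find how many null groups are needed for false discovery rate (FDR) control. If their proportion is at least $\exp(-o(\sqrt{\log m}))$, group SLOPE asymptotically loses nothing by estimating the noise. If it may be as small as $e^{-\Lambda}$ with $\Lambda\gg\sqrt{\log m}$, no procedure can both control the FDR and match group SLOPE with known noise.

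## 1 Introduction

SLOPE (Bogdan et al., 2015) and group SLOPE (gSLOPE; Brzyski et al., 2015) control the FDR under orthogonal designs by using quantiles of the noise distribution as penalty weights. Feser and Evangelou (2023) combined the two penalties into *sparse-group SLOPE* (SGS), which selects both groups and variables. All three methods need the noise level $\sigma$. For SGS, Feser and Evangelou proposed two iterations based on the residual sum of squares, scaled SGS and AS-SGS. Neither reached the nominal FDR in their non-orthogonal simulations, and they called for better model selection approaches. We ask how much room there is for improvement in the orthogonal model, where the penalty sequences are derived.

Without groups, the best accuracy is known. If $s$ of $p$ variables are active and $s/p$ is small enough, Comminges et al. (2021) showed that the minimax relative error for $\sigma^2$ has order
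$$p^{-1/2}+\frac{s}{p\log(e+s^2/p)}.$$
This is not enough for a group penalty. Its quantiles are only accurate when the relative error is small compared with $1/(\log m+\sqrt{d\log m})$. The minimax theory for bi-level, or *double*, sparsity (Cai et al., 2022; Li et al., 2023) concerns the coefficients. We are not aware of a corresponding result for the noise, even under group sparsity alone.

The work closest in technique is Carpentier et al. (2021). They estimate the smallest mean of a Gaussian vector under one-sided contamination, using Chebyshev polynomials and the inversion of tests. For large $d$, our group rate is their rate divided by $\sqrt d$, as a normal approximation to $\chi^2_d$ would suggest. They also show that a plug-in Benjamini–Hochberg procedure works when a fixed proportion of the hypotheses are null. Roquain and Verzelen (2022) introduced the question of exactly when the procedure with a known null distribution can be mimicked. For arbitrary contamination, with unknown mean and variance, the boundary is a non-null proportion of order $1/\log m$. For Gaussian groups of size $d\ge\log m$, we find that this proportion may tend to one.

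In §2 a noise estimator is constructed. Matching lower bounds are given in §3, where the estimator is compared with scaled SGS. The main difficulty is to build a single pair of priors that respects both sparsity constraints without losing a logarithm. The threshold for FDR-control is presented in §4. All proofs are in the appendices.

## 2 Estimating the noise

**Problem 1.** Suppose $y=\mathbf X\beta+\epsilon$, where $\mathbf X\in\mathbb R^{p\times p}$ is orthogonal and $\epsilon\sim\mathcal N(0,\sigma^2\mathbf I_p)$. After multiplying by $\mathbf X^\top$, we may take $y\sim\mathcal N(\beta,\sigma^2\mathbf I_p)$. The variables form $m$ disjoint groups of size $d$, so $p=md$. Let $\Theta(k,s)$ be the set of $\beta$ with at most $k$ non-zero groups and at most $s$ non-zero entries. Estimate $\sigma^2$, given that $\beta\in\Theta(k,s)$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write
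$$
\ell=\log m,\quad \kappa=\ell+\sqrt{d\ell},\quad \Lambda=\log\frac{m}{m-k},\quad L_v=\log\Big(e+\frac{s^2}{p}\Big),\quad L_g=\log\Big(e+\frac{k^2}{m}\Big).
$$
Thus $e^{-\Lambda}$ is the smallest permitted proportion of null groups. The *variable rate* and the *group rate* are
$$
\psi_v=\frac{s}{pL_v},\qquad \psi_g=\frac{\Lambda(1+\Lambda)}{dL_g}\Big(1+\sqrt{\frac d{L_g}}\Big).
$$

**2.1 The cosh kernel.** We look for a function of $\|\beta^{(g)}\|^2$ that has a sharp peak at zero and an unbiased estimator of moderate variance. For $A\ge2$ and $\omega>0$, define the entire function $G$ and the kernel $K$ by
$$
G(\zeta)=\frac{\cosh\sqrt{A^2-\omega^2\zeta}-1}{\cosh A-1},\qquad K(x)=\mathbb E\,G\Big(\sum_{j=1}^d(x_j+\mathrm iZ_j)^2\Big),
$$
where $Z\sim\mathcal N(0,\mathbf I_d)$. The kernel is real, by the symmetry of $Z$. At the candidate variance $\rho=\sigma^2$, the statistic $K(y^{(g)}/\sqrt\rho)$ has mean one for a null group. For $\rho<\sigma^2$, the unexplained noise smooths the peak and lowers the mean.

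**2.2 Algorithm.** The parameter $a$ below is a candidate value of $\Lambda$, and $M$ sets the confidence level.

> **Algorithm 1.** *Input:* $y$, the groups, and $M\ge15$.
>
> 1. Set $\underline\rho=d^{-1}e^{-12\ell/\sqrt d}\min_g\|y^{(g)}\|^2$.
> 2. For each $a=2^j$, $j\in\mathbb Z$, with $M/\sqrt m\le a\le\min(2d,\ell/32)$:
>    - Set $t=e^{-a}$, $A=2a+2$, $N=m(1-t)^2$, $L=\frac14\log N$ and $\omega^2=\frac L{16}\min(1,\sqrt{L/d})$.
>    - Set $\theta_0=A(1-t)/(d\omega^2)$ and $J=\lceil d(e^{10a/d}-1)/(1-t)\rceil$.
>    - Find the smallest integer power $\rho$ of $1+\theta_0$ such that $\rho\ge\underline\rho/(1+\theta_0)$ and $T(\rho):=m^{-1}\sum_gK(y^{(g)}/\sqrt\rho)\ge t^4$.
>    - Set $U_a=(1+\theta_0)^J\rho$, or $U_a=\infty$ if there is no such $\rho$.
> 3. *Output:* $U=\min_aU_a$.

**Proposition 1.** *Let $M\ge15$ and $m\ge\max(M^2,e^{64})$.*

*(i) For every $\beta\in\mathbb R^p$ and $\sigma>0$, we have $\mathbb P(U<\sigma^2)\le CM^{-1/3}$.*

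*(ii) If at most $k$ groups are active and $\Lambda\le\min(d,\ell/64)$, then*
$$\mathbb P\big(\log(U/\sigma^2)>C(Mp^{-1/2}+\psi_g)\big)\le CM^{-1/3}.$$

The *bi-level estimator* runs Algorithm 1 twice, once with the given groups and once with $p$ singleton groups, and returns the smaller output. It uses neither $k$ nor $s$. By (i), it is conservative with high probability even when $\beta$ is not sparse.

## 3 Minimax rates

**3.1 Rate theorems.** Fix $\gamma\in(0,1/4]$. Let $r_\gamma(k,s)$ be the infimum of those $r$ for which some estimator satisfies
$$
\sup_{\beta\in\Theta(k,s),\ \sigma>0}\mathbb P\big(|\log(\hat\sigma^2/\sigma^2)|>r\big)\le\gamma .
$$
The constants $m_\gamma$ and $C_\gamma$ below depend only on $\gamma$.

**Theorem 1.** *In Problem 1, let $m\ge m_\gamma$, $d\ge1$, $1\le k\le m/2$ and $k\le s\le kd$. Then*
$$
c\,\big\{p^{-1/2}+\min(\psi_v,\psi_g)\big\}\ \le\ r_\gamma(k,s)\ \le\ C_\gamma\big\{p^{-1/2}+\min(\psi_v,\psi_g)\big\}.
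$$

**Theorem 2.** *In Problem 1, let $m\ge m_\gamma$, $m/2<k<m$ and $\Lambda\le\min(d,\ell/64)$. Then*
$$
c\,\psi_g\le r_\gamma(k,kd)\le C_\gamma\psi_g,\qquad\text{where}\quad \psi_g\asymp\Lambda^2\Big(\frac1{d\log m}+\frac1{\sqrt d\,\log^{3/2}m}\Big).
$$

Both upper bounds are attained by the bi-level estimator, with $M$ depending only on $\gamma$.

Taking $d=1$ in Theorem 1 recovers the rate of Comminges et al. (2021), here stated in probability. Groups can give a polynomial gain. If $k=m/2$, $s=kd$ and $d\ge\log m$, the rate falls from $1/\log p$ to $d^{-1/2}\log^{-3/2}m$. However, the gains from the two levels do not compound: the rate under both constraints is the rate under the more useful one alone.

**3.2 Comparison with scaled SGS.** With the factor $\sqrt d$ absorbed into the group weights, SGS minimises
$$
\tfrac12\|y-b\|^2+\lambda\alpha\sum_{i=1}^pv_i|b|_{(i)}+\lambda(1-\alpha)\sum_{i=1}^mw_i\|b\|_{(i)},
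$$
where $|b|_{(i)}$ is the $i$th largest absolute entry and $\|b\|_{(i)}$ is the $i$th largest group norm. It is SLOPE for $\alpha=1$ and gSLOPE for $\alpha=0$. We use the classical sequences at level $q$, defined by
$$
\mathbb P(\chi_1>v_i)=qi/p,\qquad \mathbb P(\chi_d>w_i)=qi/m. \tag{1}
$$
Scaled SGS starts from the support $S=\emptyset$. It sets $\hat\sigma^2=\mathrm{RSS}/(p-|S|-1)$ from the least squares fit on $S$, refits SGS with $\lambda=\hat\sigma$, and stops when $S$ is unchanged.

**Proposition 2.** *Fix $q\in(0,1/10]$. Let $m$ be large enough and $m^{3/4}\le k\le m/2$. There is a $\beta\in\Theta(k,kd)$ such that, for $\sigma=1$ and any $\alpha\in[0,1]$, scaled SGS with the sequences (1) satisfies*
$$\log(\hat\sigma^2/\sigma^2)\ge c\min(d,\log m)\,\psi_g$$
*with probability at least $1/2$.*

In this range the minimax rate is $O(\psi_g)$, so scaled SGS loses a factor of order at least $\min(d,\log m)$.

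## 4 FDR-control

A selection procedure returns a set of variables, and a group is selected if it contains a selected variable. We write vFDR and gFDR for the variable and group FDR.

**Theorem 3.** *In Problem 1, fix $q,q'\in(0,1)$ and let $m\to\infty$, with $d$ and $k<m$ depending on $m$. Uniformity refers to $\beta\in\Theta(k,kd)$ and $\sigma>0$.*

*(a) Suppose $\Lambda(1+\Lambda)=o(\min(d,\log m))$. There are a randomised estimator $\check\sigma$, depending on $k$, and levels $q_m\to q$ such that the following hold uniformly.*

- *With $\lambda=\check\sigma$ and the sequences (1), SLOPE has $\mathrm{vFDR}\le q+o(1)$ and gSLOPE has $\mathrm{gFDR}\le q+o(1)$.*
- *With probability tending to one, each selects everything that it would select with $\lambda=\sigma$ at level $q_m$.*

*(b) Suppose $d\ge\log m$ and $\Lambda/\sqrt{\log m}\to\infty$. Consider any procedure, possibly randomised, that has $\mathrm{vFDR}\le q+o(1)$ uniformly or $\mathrm{gFDR}\le q+o(1)$ uniformly. There are $\beta_m\in\Theta(k,kd)$ and $\sigma_m>0$ at which*

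- *the procedure selects nothing with probability at least $1-q-o(1)$, while*
- *the number of active groups selected by gSLOPE, with $\lambda=\sigma_m$ at level $q'$, tends to infinity in probability.*

For $d\ge\log m$, the two parts meet at $\Lambda\asymp\sqrt{\log m}$. This boundary does not depend on the group size.

The proof of (a) also applies to the weights of SGS. With probability tending to one, $\check\sigma$ equals a value that is independent of the data, and both scaled sequences lie between their known-noise versions at levels $q$ and $q_m$. We make no claim of bi-level FDR-control for $0<\alpha<1$. In particular, we do not use Theorems 1 and 2 of Feser and Evangelou (2023). Their proofs rely on Lemma 7(i) of that paper, which fails for $x=(x_1,1)$ when $x_1$ is large and only the second entry is reduced.

## 5 Discussion

Under a square orthogonal design, Theorems 1 and 2 give the limit for any replacement of scaled SGS or AS-SGS. Theorem 3 shows that for $d\ge\log m$, an unknown noise level only prevents matching gSLOPE when almost all groups may be active.

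The constants have not been optimised, and Algorithm 1 would need numerical calibration before practical use. Proposition 2 covers the sequences (1), but not the reduced sequences of Feser and Evangelou (2023). For $d\ll\log m$, Theorem 3(a) is only a sufficient condition. Unequal group sizes and non-orthogonal designs are not treated.

## A Definitions and standard facts

Let $\phi$ be the $\mathcal N(0,\mathbf I_d)$ density. Likelihood ratios are taken with respect to $\phi$, and norms of functions are in $L^2(\phi)$.

**A.1 Chi-square tails.** Laurent and Massart (2000) show that $\mathbb P(\chi_d^2>d+2\sqrt{du}+2u)\le e^{-u}$ for $u>0$. In particular,
$$\mathbb P(\chi^2_d>d+8\kappa)\le m^{-4}.\tag{2}$$
A change of variables gives, for $\eta>0$,
$$\mathbb P(\chi_d^2>\eta x)=\mathbb E\big[\eta^{d/2}e^{(1-\eta)\chi_d^2/2};\ \chi_d^2>x\big].\tag{3}$$
Replacing $(m,d)$ by $(p,1)$ replaces $\kappa$ by $\log p+\sqrt{\log p}$, which is at most $2\kappa$.

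**A.2 Spherical mixtures.** Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^d$, and put
$$\mathcal S_t(x)=e^{-t/2}\,\mathbb E\cosh(\sqrt t\,\langle\vartheta,x\rangle).$$
This is an entire $L^2(\phi)$-valued function of $t$. For $t\ge0$, it is the likelihood ratio of $\sqrt t\,\vartheta$ plus standard noise. Gaussian integration gives $\|\mathcal S_t\|^2=\mathbb Ee^{|t|\vartheta_1}$. Since $\mathbb Ee^{u\vartheta_1}\le e^{u^2/(2d)}$,
$$
\|\mathcal S_t\|^2\le\min\big(e^{|t|},e^{|t|^2/(2d)}\big)\quad(t\in\mathbb C),\qquad \mathcal S_t(x)\le e^{t(\|x\|^2-d)/(2d)}\quad(t\ge0).\tag{4}
$$

**A.3 Two priors.** Suppose two priors on $\beta$ each give $\Theta(k,s)$ probability at least $7/8$. Suppose also that, with noise levels $\sigma_0$ and $\sigma_1$, the two laws of $y$ are within $1/8$ in total variation. Then
$$r_\gamma(k,s)\ge\tfrac12|\log(\sigma_1^2/\sigma_0^2)|.$$
Otherwise an estimator would define two disjoint events, each with probability at least $21/32$ under its own law. The total variation distance would then be at least $10/32$.

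## B Upper bound proofs

**B.1 Proof of Proposition 1.** We use the following lemma, which is proved in §B.2.

**Lemma 1.** *Let $A\ge2$, $L>0$ and $\omega^2=\frac L{16}\min(1,\sqrt{L/d})$.*

*(i) For $x\ge0$, we have $\max(-6e^{-A},\,1-\omega^2x/A)\le G(x)\le e^{-\omega^2x/(2A)}$.*

*(ii) For $b\in\mathbb R^d$ and $W\sim\mathcal N(0,\mathbf I_d)$, we have $\mathbb EK(b+W)=G(\|b\|^2)$ and $\mathbb EK(b+W)^2\le288e^L$.*

*Parameters.* Every $a$ in the algorithm has $N\ge m\min(a,1)^2/4\ge M^2/4$. Hence $L\ge1$ and
$$\sum_aN^{-1/4}\le C(M^{-1/2}+m^{-1/4}\ell)\le CM^{-1/3}.$$
Also $t^{-8}\le CN^{1/4}$. This is clear for $a\le1$. For $a>1$, it follows from $N\ge m/3$ and $a\le\ell/32$.

*The pilot.* The Chernoff exponent for $\log(\chi_d^2/d)$ at $u$ is $\frac d2(e^u-1-u)\ge\frac d6\min(u^2,|u|)$. Each tail beyond $\pm12\ell/\sqrt d$ therefore has probability at most $m^{-2}$. A non-central chi-square variable stochastically dominates a central one. So, for every $\beta$,
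$$\underline\rho\ge\sigma^2e^{-24\ell/\sqrt d}\tag{5}$$
with probability at least $1-1/m$. If some group is null, then $\underline\rho\le\sigma^2$ with probability at least $1-m^{-2}$.

*Moments.* Fix $a$. For $\rho\le\sigma^2$, put $\theta=\sigma^2/\rho-1$. Then $y^{(g)}/\sqrt\rho$ has the law of $\beta^{(g)}/\sqrt\rho+\sqrt\theta Z+W$, with $Z,W$ independent standard Gaussian vectors. Lemma 1 and a Gaussian integral give
$$
\mathbb ET(\rho)=\frac1m\sum_g\mathbb EG\big(\|\beta^{(g)}/\sqrt\rho+\sqrt\theta Z\|^2\big)\le\Big(1+\frac{\omega^2\theta}A\Big)^{-d/2},\qquad \operatorname{Var}T(\rho)\le\frac{288N^{1/4}}m .\tag{6}
$$
Let $\rho_0$ be the largest grid point not exceeding $\sigma^2$, and let $\rho_i=\rho_0(1+\theta_0)^{-i}$.

*Part (i).* At $\rho_i$ we have $\theta\ge i\theta_0$, so
$$\mu_i:=\mathbb ET(\rho_i)\le(1+i(1-t)/d)^{-d/2}\le(1+i(1-t))^{-1/2}.$$
For $i\ge J$, the first bound gives $\mu_i\le t^5$. Combining this with the second,
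$$
t^4-\mu_i\ge(1-\mu_i)\frac{t^4(1-t)}{1-t^5}\ge\frac{t^4}{20}\min(1,i(1-t)).
$$
By Chebyshev's inequality, for $i\ge J$,
$$\mathbb P(T(\rho_i)\ge t^4)\le CN^{-1/2}\{(1-t)^2+i^{-2}\}.$$

On the event (5), only indices $i\le I:=1+24\ell d^{-1/2}(1+1/\theta_0)$ are searched. We have $1/\theta_0\le\sqrt dL^{3/2}/(1-t)$ and
$$(1-t)\ell=(1-t)\log N+2(1-t)\log\tfrac1{1-t}\le4L+1.$$
Thus $I(1-t)^2\le CL^{5/2}$, and the probabilities for $J\le i\le I$ sum to at most $CN^{-1/4}$. If none of these tests passes, then $U_a\ge(1+\theta_0)\rho_0>\sigma^2$. Summing over $a$ proves (i).

*Part (ii).* Take the smallest $a\ge\Lambda$ in the algorithm. It exists, and $a\le2\max(\Lambda,M/\sqrt m)$. The proportion of null groups is at least $t$.

At $\rho_0$ we have $\theta\le\theta_0$. By Lemma 1(i), each null group contributes at least $1-\omega^2\theta_0d/A=t$ to the sum in (6). Each other group contributes at least $-6e^{-A}\ge-t^2$. Therefore
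$$\mathbb ET(\rho_0)\ge t^2-(1-t)t^2=t^3,$$
and Chebyshev's inequality gives $\mathbb P(T(\rho_0)<t^4)\le CN^{-1/2}$. When this test passes and $\underline\rho\le\sigma^2$,
$$
\log(U/\sigma^2)\le J\theta_0\le C\,\frac{a(1+a)}{dL}\Big(1+\sqrt{d/L}\Big),
$$
where we used $a\le2d$. If $\Lambda\le M/\sqrt m$, this is at most $CMp^{-1/2}$. Otherwise $a\le2\Lambda$ and $N\ge k^2/m$, so $L\ge L_g/8$ and the bound is at most $C\psi_g$. ∎

**B.2 Proof of Lemma 1.** (i) For $A\ge2$ we have $\cosh A-1\ge e^A/3$. If $\omega^2x\ge A^2$, the hyperbolic cosine becomes a cosine, so $-6e^{-A}\le G(x)\le0$. Otherwise, because $e^{-u}(\cosh u-1)$ increases on $u\ge0$,
$$0\le G(x)\le e^{\sqrt{A^2-\omega^2x}-A}\le e^{-\omega^2x/(2A)}.$$
Finally, $G(0)=1$ and $|G'(x)|\le\omega^2\sinh A/\{2A(\cosh A-1)\}\le\omega^2/A$ for $x\ge0$.

(ii) The map $\xi\mapsto G(\sum_j\xi_j^2)$ is entire on $\mathbb C^d$ and bounded by $Ce^{\omega\|\xi\|}$. The law of $W+\mathrm iZ$ is invariant under multiplication by complex numbers of modulus one. Averaging over these and using the mean value property gives the formula for the mean.

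For the second moment, rotate $b$ onto the first axis. The argument of $G$ becomes $u^2+V$, where
$$u=\|b\|+W_1+\mathrm iZ_1,\qquad V=\sum_{j\ge2}(W_j+\mathrm iZ_j)^2.$$
A square root $z$ of $A^2-\omega^2(u^2+V)$ satisfies $|z-\mathrm i\omega u|\,|z+\mathrm i\omega u|=|A^2-\omega^2V|$. One of the two factors is at most $A+\omega|V|^{1/2}$, so
$$|\operatorname{Re}z|\le\omega|Z_1|+A+\omega|V|^{1/2}.$$
Using $|\cosh z-1|\le2e^{|\operatorname{Re}z|}$ and Jensen's inequality,
$$\mathbb EK(b+W)^2\le72\,e^{2\omega^2}\,\mathbb Ee^{2\omega|V|^{1/2}}.$$

Put $\tau=\frac14\min(1,\sqrt{L/d})$ and $V_*=\max(|\operatorname{Re}V|,|\operatorname{Im}V|)$. Both $\operatorname{Re}V$ and $\operatorname{Im}V$ have moment generating function $(1-4\tau^2)^{-(d-1)/2}\le e^{4\tau^2d}$ at $\pm\tau$. Also $2\omega|V|^{1/2}\le\tau V_*+2\omega^2/\tau$. Since $\omega^2=\tau L/4$,
$$\mathbb EK(b+W)^2\le288\exp(2\omega^2+2\omega^2/\tau+4\tau^2d)\le288e^L.\qquad∎$$

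## C Minimax rate proofs

**C.1 Proof of Theorem 1.** For the upper bound, apply Proposition 1 to both runs of the algorithm, with $M$ large in terms of $\gamma$. In the singleton run, $(m,d,k)$ becomes $(p,1,s)$. As $s\le p/2$, its group rate is at most $C\psi_v$.

The lower bound uses moment matching, in the tradition of Lepski et al. (1999). We imitate a small increase of the variance by rare, sparse jumps. For a finite signed measure $\nu$ on $\mathbb R^d$ with bounded support, the error of this imitation is
$$
\mathcal E_\nu(x)=\frac{\|x\|^2-d}2-\int\Big(\frac{\phi(x-b)}{\phi(x)}-1\Big)\nu(\mathrm db).
$$
Write $\nu^\pm$ for the positive and negative parts of $\nu$, and $\mathrm{CP}(\mu)$ for the compound Poisson law with jump intensity $\mu$. The next two lemmas are proved in §C.3.

**Lemma 2.** *The $m$-fold products of $\mathrm{CP}(\delta\nu^+)*\mathcal N(0,\mathbf I_d)$ and $\mathrm{CP}(\delta\nu^-)*\mathcal N(0,(1+\delta)\mathbf I_d)$ are within $\delta\sqrt m\,\|\mathcal E_\nu\|/2$ in total variation.*

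**Lemma 3.** *For all integers $d,D\ge1$, there is a $\nu$ with*
$$
\|\mathcal E_\nu\|\le C\sqrt d\,e^{-D},\qquad|\nu|(\mathbb R^d)\le\frac{CdD}{1+\sqrt{d/D}},\qquad\int\|b\|_0\,|\nu|(\mathrm db)\le CdD .
$$

Taking $\nu=0$, so that $\|\mathcal E_\nu\|^2=d/2$, Lemma 2 and §A.3 give $r_\gamma\ge cp^{-1/2}$.

Next take $D=\lceil\min(L_v,L_g)\rceil$, the measure $\nu$ of Lemma 3, and $\delta=c_1\min(\psi_v,\psi_g)$ for a small constant $c_1$. Draw the groups independently from $\mathrm{CP}(\delta\nu^+)$ with $\sigma^2=1$, or from $\mathrm{CP}(\delta\nu^-)$ with $\sigma^2=1+\delta$.

Since $k\le m/2$, we have $\psi_g\asymp k(1+\sqrt{d/L_g})/(pL_g)$. Also $D\le2L_g$ and $D\le2L_v$. Under either prior, the expected numbers of active groups and active variables are therefore at most
$$m\delta\,|\nu|(\mathbb R^d)\le Cc_1k\qquad\text{and}\qquad m\delta\int\|b\|_0\,|\nu|(\mathrm db)\le Cc_1s.$$
Further, $\psi_v\sqrt p\le s/\sqrt p\le e^{L_v}$ and $\psi_g\sqrt p\le Ck/\sqrt m\le Ce^{L_g}$. The total variation distance is thus at most $C\delta\sqrt p\,e^{-D}\le Cc_1$. For small $c_1$, Markov's inequality and §A.3 give $r_\gamma\ge c\delta$. ∎

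**C.2 Proof of Theorem 2.** The upper bound follows from Proposition 1, because $p^{-1/2}\le C\psi_g$ in this range. The lower bound uses the following construction, proved in §C.3. Properties (ii) and (iii) are needed later for Theorem 3.

**Lemma 4.** *Let $m$ be large, $4\le a\le\min(d,\ell,\Lambda)$ and $\delta=c_1a^2\kappa/(d\ell^2)$, where $c_1$ is a small absolute constant. There are two priors with independent, identically distributed groups, Model 0 with $\sigma^2=1-\delta$ and Model 1 with $\sigma^2=1$, such that:*

*(i) The laws of $y$ are within $1/m$ in total variation. Each prior gives $\Theta(k,kd)$ probability at least $1-4m^{-1/2}$.*

*(ii) In Model 0, the prior of a group has a component $\mathcal N(0,\delta\mathbf I_d)$ of weight at least $1/2$.*

*(iii) In Model 1, a group is uniform on the sphere of radius $\sqrt{\kappa x_j}$ with probability $\pi_j$, and is otherwise null. Here $0<x_j\le1$ and $\sum_j\pi_je^{15\ell x_j}\le e^{-3a/8}$.*

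If $\Lambda\ge4$, take $a=\Lambda$. Then $\delta\asymp\psi_g$, and §A.3 applies.

If $\Lambda<4$, apply Theorem 1 to the subclass with $\lfloor m/2\rfloor$ active groups and no further constraint on the variables. Its group rate has the same order as $\psi_g$. Its variable rate is at least $c/\log p\ge c\psi_g$. ∎

**C.3 Lemma proofs.**

*Proof of Lemma 2.* For $0\le t\le\delta$, let
$$Q_t=\mathcal N(0,t\mathbf I_d)*\mathrm{CP}(t\nu^-)*\mathrm{CP}((\delta-t)\nu^+),\qquad f_t=Q_t*\phi.$$
The two single-group densities are $f_0$ and $f_\delta$. Differentiating the three convolution semigroups gives $\partial_tf_t=Q_t*(\phi\,\mathcal E_\nu)$. By the Cauchy–Schwarz inequality,
$$(\partial_tf_t)^2\le f_t\cdot\big(Q_t*(\phi\,\mathcal E_\nu^2)\big).$$
Hence $\int(\partial_t\sqrt{f_t})^2\le\|\mathcal E_\nu\|^2/4$, and so $\int(\sqrt{f_\delta}-\sqrt{f_0})^2\le\delta^2\|\mathcal E_\nu\|^2/4$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. ∎

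For Lemmas 3 and 4, we first record a form of Chebyshev extrapolation.

**Lemma 5.** *Let $x_j=\{1-\cos(j\pi/D)\}/2$ for $0\le j\le D$, and let $P_j$ be the Lagrange polynomials of these nodes. Let $F$ be an entire function with values in a Hilbert space.*

*(i) For $z\ge0$, we have $\sum_j|P_j(-z)|\le e^{2D\sqrt z}$.*

*(ii) If $\|F\|\le B$ on the disc of radius $8$ about zero, then for $0\le z\le1$,*
$$\Big\|F(-z)-\sum_jP_j(-z)F(x_j)\Big\|\le B\,8^{-D}e^{2D\sqrt z}.$$

*(iii) Put $\xi_j=x_j+D^{-2}$ and $e_j=P_j(-D^{-2})$. Then $\sum_j|e_j|\le8$. If $\|F\|\le B$ on the disc of radius $16$, then $\|F(0)-\sum_je_jF(\xi_j)\|\le8B\,8^{-D}$.*

*Proof.* For $z>0$, the sign of $P_j(-z)$ is $(-1)^j=T_D(1-2x_j)$, where $T_D$ is the Chebyshev polynomial. The sum in (i) therefore equals $T_D(1+2z)=\cosh(2D\operatorname{arsinh}\sqrt z)$, which proves (i).

For (ii), interpolation is exact on the Taylor polynomial of degree $D$. By Cauchy's estimates, the remainder has norm at most $B8^{-D}/7$ on the unit disc. Now use (i).

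For (iii), apply (i) and (ii) to $F(\cdot+D^{-2})$ at $z=D^{-2}$. ∎

*Proof of Lemma 3.* In terms of Hermite polynomials, let
$$\Psi_b(x)=\frac{e^{-b/2}\cosh(\sqrt b\,x)-1}{b}=\sum_{r\ge1}\frac{b^{r-1}\mathrm{He}_{2r}(x)}{(2r)!},\qquad x\in\mathbb R.$$
It has mean zero and $\|\Psi_b\|^2\le e^{|b|}$. Define the entire function
$$
H(u,b)=\frac{e^{-b/2}}u\Big\{\prod_{i=1}^d\big(1+u\Psi_{b+u}(x_i)\big)-1\Big\}.
$$
Then $H(0,0)=(\|x\|^2-d)/2$. By independence of the coordinates,
$$
\|H(u,b)\|^2\le d\,|e^{-b}|\,e^{|b|+|u|}\exp\big(d|u|^2e^{|b|+|u|}\big).\tag{7}
$$

For $u,b>0$, let $\Pi_{u,b}$ be the law of a vector with independent entries, each equal to $\pm\sqrt{b+u}$ with probability $u/\{2(b+u)\}$ for each sign, and zero otherwise. The product in $H$ is the likelihood ratio of $\Pi_{u,b}*\phi$. We extrapolate first in $b$, which controls the number of active variables. We then extrapolate in $u$, which controls the number of active groups.

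By (7), $F(z)=H(0,Dz/16)$ has norm at most $\sqrt d\,e^D$ for $|z|\le16$. Put $b_j=D\xi_j/16\ge1/(16D)$. As $e^2<8$, Lemma 5(iii) gives
$$\Big\|H(0,0)-\sum_je_jH(0,b_j)\Big\|\le8\sqrt d\,e^{-D}.\tag{8}$$

*Case $D>d$.* Let $\Pi_{0,b}$ be the law of a vector with a single non-zero entry $\pm\sqrt b$, of uniformly random position and sign. Take
$$\nu=\sum_je_j\,d\,e^{-b_j/2}b_j^{-1}\,\Pi_{0,b_j}.$$
Then $\|\mathcal E_\nu\|$ is the left side of (8). Both $|\nu|(\mathbb R^d)$ and $\int\|b\|_0\,\mathrm d|\nu|$ are at most $128dD$, which suffices in this case.

*Case $D\le d$.* Put $\bar u=\sqrt{D/d}/32$ and $F_j(z)=H(\bar ue^{-b_j/2}z,\,b_j)$. For $|z|\le16$, the first argument has modulus at most $\frac12\sqrt{D/d}\,e^{-b_j/2}\le\frac12$. So (7) gives
$$\|F_j(z)\|^2\le2de^{D/2}\le de^{2D}.$$
Set $u_{jl}=\bar ue^{-b_j/2}\xi_l$ and
$$
\nu=\sum_{j,l}e_je_l\frac{e^{-b_j/2}}{u_{jl}}\,\Pi_{u_{jl},b_j}.
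$$
Then $\mathcal E_\nu=H(0,0)-\sum_{j,l}e_je_lF_j(\xi_l)$. By (8) and Lemma 5(iii), its norm is at most $72\sqrt d\,e^{-D}$.

Since $e^{-b_j/2}/u_{jl}\le D^2/\bar u$, we have $|\nu|(\mathbb R^d)\le C\sqrt d\,D^{3/2}$, which is the required order. A draw from $\Pi_{u,b}$ has $du/(b+u)$ non-zero entries on average. Hence $\int\|b\|_0\,\mathrm d|\nu|\le64d/\min_jb_j\le CdD$. ∎

*Proof of Lemma 4.* The assumptions give $\delta\le c_1\kappa/\max(d,\ell)\le2c_1$. Let $X\sim\chi_d^2$, and let $R$ be the likelihood ratio of $\mathcal N(0,(1-\delta)\mathbf I_d)$. A Gaussian integral shows that
$$
R(x)=\mathbb E\exp\big(\mathrm i\sqrt\delta\langle Z,x\rangle+\delta\|Z\|^2/2\big)=\mathbb E\,\mathcal S_{-\delta X}(x).
$$
We approximate this mixture at negative squared radii by a signed mixture at non-negative ones.

Let $F(z)=e^{-15\ell z}\mathcal S_{\kappa z}$. Then $\|F\|\le e^{184\ell}$ on the disc of radius $8$. This follows from the first norm bound in (4) when $d\le\ell$, and from the second when $d>\ell$. Choose $D\le C\ell$ so that $e^{184\ell}(e^2/8)^D\le m^{-2}$. With $z=\delta X/\kappa$, define
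$$h_j=e^{-15\ell x_j}\,\mathbb E\big[e^{-15\ell z}P_j(-z);\ z\le1\big].$$

We have $R=\mathbb E[e^{-15\ell z}F(-z)]$. For small $c_1$, the part with $z>1$ has norm at most
$$\mathbb E[e^{\delta X/2};X>\kappa/\delta]\le2^{d/2}e^{-\kappa/(8\delta)}\le m^{-2}.$$
Applying Lemma 5(ii) to the rest gives $\|R-\sum_jh_j\mathcal S_{\kappa x_j}\|\le2m^{-2}$. Subtracting the mean does not increase the norm, so
$$
\Big\|R-1-\sum_{j\ge1}h_j(\mathcal S_{\kappa x_j}-1)\Big\|\le2m^{-2}.\tag{9}
$$

Next, $2D\sqrt z=\eta\sqrt X$ with $\eta\le C\sqrt{c_1}\,a/\sqrt d$. By Lemma 5(i), Gaussian concentration of the norm and $a\le d$,
$$
\sum_j|h_j|e^{15\ell x_j}\le\mathbb Ee^{\eta\sqrt X}\le e^{\eta\sqrt d+\eta^2/2}\le e^{a/8}\tag{10}
$$
for small $c_1$.

Put $\pi_*=e^{-a/2}$. Model 1 uses $\pi_j=\pi_*h_j^+$ for $j\ge1$, and (10) gives (iii). In Model 0, a group is drawn as follows:

- with probability $\pi_*$, it is null;
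- with probability $\pi_*h_j^-$, for $j\ge1$, it is $\sqrt{\kappa x_j}\,\vartheta$ plus an independent $\mathcal N(0,\delta\mathbf I_d)$ vector;
- otherwise, it is $\mathcal N(0,\delta\mathbf I_d)$.

The last component has weight at least $1-e^{-2}-e^{-3/2}>1/2$, which gives (ii).

The two single-group likelihood ratios differ by $\pi_*$ times the function in (9). This gives the total variation bound. In each model, the number of null groups is binomial with mean at least $m\pi_*\ge\sqrt m$, while $m-k\le m\pi_*^2\le m\pi_*/2$. Chebyshev's inequality completes (i). ∎

## D FDR-control proofs

**D.1 The selected set.** Let $X_i$ be the absolute entries of $y$ for SLOPE, or its group norms for gSLOPE. Let $u_1\ge u_2\ge\cdots$ be the scaled weights. The sorted fitted magnitudes are the positive part of the non-increasing isotonic regression of $X_{(i)}-u_i$ (Bogdan et al., 2015; Brzyski et al., 2015). The selected set $S$ is therefore the smallest maximiser of
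$$\sum_{i\in S}X_i-\sum_{r\le|S|}u_r.$$
It shrinks when the weights increase, and it contains every $i$ with $X_i>u_1$.

If $i\in S$, then $X_i>u_{|S|}$, and increasing $X_i$ leaves $S$ unchanged. On this event, $|S|$ is thus a function of the other coordinates. As in Bogdan et al. (2015), independence gives
$$
\mathbb E\,\frac{\mathbf 1\{i\in S\}}{\max(|S|,1)}\le\max_r\frac{\mathbb P(X_i>u_r)}r.\tag{11}
$$

**D.2 Proof of Theorem 3(a).** Enlarging the class, we may assume $k\ge m^{3/4}$, so that $L_g\asymp\ell$. Run Algorithm 1 with $M=m^{1/4}$. By Proposition 1, with probability tending to one,
$$0\le\log(U/\sigma^2)\le r:=C(Mp^{-1/2}+\psi_g).$$
Moreover,
$$r\kappa\le C\ell m^{-1/4}+\frac{C\Lambda(1+\Lambda)}{\min(d,\ell)}\to0.$$

We remove the dependence on the data by randomised rounding, as in Impagliazzo et al. (2022). Put $h=\sqrt{r/\kappa}$ and draw $\Xi$ uniformly on $[0,h]$, independently of $y$. Round $\log U$ and $\log\sigma^2$ upwards to the lattice $\Xi+h\mathbb Z$. Call the results $\log\check\sigma^2$ and $\log\tilde\sigma^2$. Then
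$$\mathbb P(\check\sigma\ne\tilde\sigma)\le r/h+o(1)\to0.$$
The value $\tilde\sigma\in[\sigma,e^{h/2}\sigma]$ is independent of $y$. Summing (11) over the nulls, conditionally on $\Xi$, gives both FDR bounds.

Since $h\kappa\to0$ and $d\le\kappa^2$, equations (2) and (3) give
$$
\mathbb P(\chi_d^2>e^hw_i^2)\ge e^{-C(dh^2+h\kappa)}\big(qi/m-m^{-4}\big)=(1-o(1))\,qi/m,
$$
uniformly in $i$. The same argument with $(p,1)$ in place of $(m,d)$ applies to $v_i$. So, for some $q_m\to q$, the sequences $\tilde\sigma v$ and $\tilde\sigma w$ are bounded above by the known-noise sequences at level $q_m$. The monotonicity in §D.1 finishes the proof. ∎

**D.3 Proof of Theorem 3(b).** Apply Lemma 4 with $a=\min(\Lambda,\ell^{2/3})$. As $d\ge\ell$, we have $\kappa\le2\sqrt{d\ell}$ and
$$\delta\sqrt{d\ell}\asymp a^2/\ell\to\infty,\qquad d\delta^2\asymp a^4/\ell^3\to0.\tag{12}$$

*The procedure rarely selects.* In Model 1, every group has $\|\beta^{(g)}\|^2\le\kappa$. By the Gaussian tail bound and §A.1, with probability at least $1-2/m$ all groups satisfy
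$$\|y^{(g)}\|^2\le\kappa+4\sqrt{\kappa\ell}+d+2\sqrt{2d\ell}+4\ell\le d+15\sqrt{d\ell}.$$
On this event, (4) gives $\mathcal S_{\kappa x_j}(y^{(g)})\le e^{15\ell x_j}$. By Lemma 4(iii), every group then has posterior probability at most $\frac43e^{-3a/8}=o(1)$ of being active.

Consequently, on this event, any non-empty selection has posterior expected false discovery proportion $1-o(1)$ at both levels. The prior is concentrated on $\Theta(k,kd)$, so the assumed FDR bound holds on average over it. The selection is therefore non-empty with probability at most $q+o(1)$ in Model 1. By Lemma 4(i), the same holds in Model 0.

*gSLOPE with known noise does select.* Let $w_1$ be the first weight in (1) at level $q'$. We claim that $w_1^2\ge d+c\sqrt{d\ell}$. By the central limit theorem, $c_0:=\inf_{j\ge1}\mathbb P(\chi_j^2\ge j+\sqrt j)$ is positive. Split $\chi_d^2$ into $n=\lfloor c\ell\rfloor$ independent blocks, each with at least $d/(2n)$ degrees of freedom. For small $c$,
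$$\mathbb P\big(\chi^2_d\ge d+\sqrt{dn/2}\big)\ge c_0^n\ge1/m,$$
which proves the claim.

In Model 0, a group drawn from the component in Lemma 4(ii) is almost surely active, and its observation is $\mathcal N(0,\mathbf I_d)$. It is selected whenever $\|y^{(g)}\|^2>(1-\delta)w_1^2$. The number of groups from this component that exceed the threshold is binomial. By (3) and (12), its mean is at least
$$\frac{q'}2\exp\Big(\frac{\delta(w_1^2-d)}2-\frac{d\delta^2}2\Big)\to\infty.$$

*Choice of $\beta_m$.* By Markov's inequality, there is a subset of $\Theta(k,kd)$, of Model 0 prior probability $1-o(1)$, on which the number of active groups selected by gSLOPE diverges in probability uniformly. Averaged over this subset, the procedure selects something with probability at most $q+o(1)$. Choose $\beta_m$ in the subset at which that probability is no larger than its average, and set $\sigma_m^2=1-\delta$. ∎

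**D.4 Proof of Proposition 2.** Set every entry of $k$ groups to $(20\kappa)^{-1/2}$, and all other entries to zero. The first iterate $\hat\sigma_0^2=\|y\|^2/(p-1)$ has mean at least $1+k/(20m\kappa)$. Its standard deviation is $O(p^{-1/2})=o(k/(m\kappa))$. With probability tending to one,
$$\log\hat\sigma_0^2\ge\frac{ck}{m\kappa}\asymp\min(d,\ell)\,\psi_g.$$

It remains to show that the iteration stops here. The norm of an active group has likelihood ratio $\mathcal S_t$ with $t=d/(20\kappa)$. By (4), $\|\mathcal S_t\|\le2$, and $\mathcal S_t(x)\le e^{1/5}$ for $\|x\|^2\le d+8\kappa$. By (2) and the Cauchy–Schwarz inequality, for large $m$ every group satisfies
$$\mathbb P(\|y^{(g)}\|>w_i)\le e^{1/5}qi/m+2m^{-2}\le2qi/m.$$
The same argument with $(p,1)$, and $e^{2/5}$ in place of $e^{1/5}$, gives $\mathbb P(|y_j|>v_i)\le2qi/p$ for every variable.

Summing (11) over all indices shows that, with probability at least $1-4q$, both SLOPE and gSLOPE return zero at $\lambda=1$. In that case $\langle y,b\rangle$ is bounded by each of the two penalties for all $b$, and so by their convex combination. Hence SGS returns zero at $\lambda=\hat\sigma_0\ge1$, and scaled SGS outputs $\hat\sigma_0^2$. All of this occurs with probability at least $1-4q-o(1)\ge1/2$. ∎
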